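# The Complexity of Question Selection for Crowd Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to choose the questions that a crowd should answer during Entity Resolution (ER). We use the model of Whang, Lofgren, and Garcia-Molina. Record pairs match independently with known probabilities, humans answer correctly, and accuracy is the pairwise $F_1$ score. The ER algorithm takes the transitive closure of the pairs whose similarity reaches a fixed threshold $t\in(0,1)$. Those authors proved that computing expected accuracy exactly is #P-hard, and suggested that finding the best question is NP-hard. We show that recognizing the best question is PP-complete. Our main result concerns a given budget of adaptive questions on $n$ records. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to tell whether the best expected accuracy is at least $1-\varepsilon$ or at most $n^{-1+\varepsilon}$, even if each record has at most three candidate matches. The exponent is optimal when similarities equal match probabilities, as they do in our hard instances: a simple algorithm is then within a factor $8n/t$ of the best strategy.

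## I. INTRODUCTION

Entity Resolution (ER) groups together the records of a database that describe the same object. A common method links the pairs that look sufficiently similar and then takes the transitive closure. One wrong link can be costly. For instance, if a record about one hotel is linked to a record about another, all records about the two hotels end up in one cluster. A human can remove the link by answering a single question, but we can usually afford only a limited number of questions.

Whang, Lofgren, and Garcia-Molina [1] proposed choosing questions by their effect on expected $F_1$ accuracy. Their main theoretical result is that, under transitive closure, the expected accuracy of an ER result is #P-hard to compute exactly.

That result leaves two issues open. First, it concerns the value of a question and not the choice of one. The authors suggest that the choice is NP-hard, but do not prove it. Second, sampling estimates expected accuracy within any inverse-polynomial additive error. Their result therefore allows an efficient algorithm that spends a whole budget of questions almost optimally.

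We settle both issues for ER by transitive closure with any fixed rational threshold $t\in(0,1)$. Our results are the following.

- We prove that deciding whether a question is a best question is PP-complete when the probabilities are rationals given in binary. Finding a best question is therefore #P-hard under Turing reductions. This implies the hardness result of [1] and confirms the suggestion made there (Section III).
- We prove that deciding whether a budget of adaptive questions can reach a given expected accuracy is PSPACE-complete. It is PSPACE-hard even to distinguish accuracy $1-\varepsilon$ from accuracy $n^{-1+\varepsilon}$ on probability graphs with $n$ records and maximum degree three (Section IV).
- We deduce that no randomized polynomial-time selection algorithm is an $n^{1-\varepsilon}$-approximation unless BPP = PSPACE. We also give an $8n/t$-approximation for the case where similarities equal probabilities. This case contains all our hard instances (Section V).

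## II. PRELIMINARIES

### A. ER Model

An instance consists of a set $R$ of $n$ records and a rational match probability $P(e)$, given in binary, for each pair $e$ of distinct records. The *probability graph* consists of the pairs with $P(e)>0$. A random *world* $W$ contains each pair $e$ independently with probability $P(e)$. For a set $E$ of pairs, let $\mathrm{cl}(E)$ be the set of pairs of distinct records connected by a path in $E$. The gold standard is $S=\mathrm{cl}(W)$.

Fix a rational threshold $t\in(0,1)$. The ER algorithm returns the closure of the pairs whose similarity is at least $t$. Reference [1] allows similarities to differ from probabilities. We take them to be equal, which only strengthens a hardness result. We call the pairs in $D=\{e:P(e)\ge t\}$ *trusted*. Before any question is asked, the output is $O_0=\mathrm{cl}(D)$.

### B. Human Interaction

A question about $e$ is answered YES if $e\in W$ and NO otherwise. The similarity of $e$ then becomes 1 or 0, respectively. After a set $Q$ of pairs has been asked, the output is thus
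$$O=\mathrm{cl}\big((D\setminus Q)\cup(Q\cap W)\big).$$
A *strategy with budget $k$* asks at most $k$ questions, each of which may depend on the earlier answers. Repeating a question, or asking about a pair of probability 0 or 1, has no effect.

### C. Evaluating ER

The accuracy of $O$ is
$$F_1(O,S)=\frac{2|O\cap S|}{|O|+|S|},$$
which we take to be 1 when both sets are empty. The *gain* of a pair $e$ is the expected accuracy after asking only $e$, minus the expected accuracy of $O_0$. A *best question* is a pair of maximum gain, as in [1]. We write $\mathrm{OPT}_k$ for the largest expected accuracy of a strategy with budget $k$. Randomized strategies do no better, since they are mixtures of deterministic ones.

To illustrate, let $t=1/2$, $P(ab)=P(bc)=1/2$, and $P(ac)=0$. The output $O_0$ contains all three pairs. Its accuracies in the four worlds are $1$, $1/2$, $1/2$, and $0$, with mean $1/2$. If we ask about $ab$, the expected accuracy is $3/4$ after YES and $1/2$ after NO. The gain of $ab$ is therefore $1/8$.

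Let $\Lambda$ be $(n^2)!$ times the product of the denominators of the probabilities. The expected accuracy of any deterministic strategy, also conditioned on earlier answers, is an integer multiple of $1/\Lambda$. The number $\Lambda$ has polynomially many bits.

## III. QUESTION GENERATION

We first describe a graph that is used in both of our main reductions. We then determine the complexity of choosing one question.

### A. Encoding Formulas as Cuts

In a multigraph with distinguished vertices called *terminals*, a *cut* is a set of edges whose removal leaves no two terminals connected. Dahlhaus et al. [2] proved that finding a minimum cut of this kind is NP-hard. We need an encoding in which all the minimum cuts can be described.

Let $\varphi$ be a CNF formula on a variable set $V$, in which each clause is nonempty and mentions each variable at most once. Put
$$s=\sum_C(|C|-1),\qquad w=s+1,\qquad c=w(|V|+s)+s,$$
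where the sum is over the clauses. The multigraph $H_\varphi$ is built as follows.

- There is one terminal for each literal.
- Each variable $x$ has a vertex $v_x$ with *list* $\{x,\neg x\}$. Each clause $C$ has a vertex $v_C$ with list $C$.
- Each of these vertices is joined to every terminal on its list by a *bundle* of $w$ parallel edges.
- The vertex $v_C$ is joined by one edge, called a *link*, to $v_x$ for each variable $x$ occurring in $C$.

One edge in the bundle between $v_x$ and $\neg x$ is designated the *marked edge* of $x$.

For example, if $\varphi=(x\vee y)$, then $c=7$ and there are four cuts of size 7. Two of them come from the assignment that makes both variables true, and one comes from each of the other satisfying assignments.

**Proposition 3.1.** *Every cut of $H_\varphi$ has at least $c$ edges. The cuts with exactly $c$ edges correspond bijectively to the choices of a satisfying assignment together with one true literal in each clause. Such a cut contains the marked edge of $x$ if and only if $x$ is true.*

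*Proof:* A cut must remove completely all but at most one bundle at each nonterminal. This accounts for $w(|V|+s)$ edges. If some nonterminal loses all its bundles, another $w>s$ edges are removed, and the size exceeds $c$.

Otherwise, label each nonterminal by the unique terminal to which it remains adjacent. A link can survive only if its ends have the same label. Each clause therefore keeps at most one link, so at least $s$ links are removed and the size is at least $c$.

Equality holds exactly when the bundles to the labels are intact and each clause keeps one link. The variable labels then form an assignment, and the label of each clause is a true literal. Conversely, any such labeling gives a cut of size $c$, by removing the edges whose ends have different labels. Here each terminal is its own label. The marked edge of $x$ is removed exactly when $v_x$ has label $x$. ∎

### B. Shaping the Gain

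Suppose that $|O_0|=o\ge1$, $|O_0\cap S|=x$, and $|S\setminus O_0|=z$. Adding one correct pair to the output raises its accuracy by
$$\Gamma(x,z)=\frac{2(x+1)}{o+x+z+1}-\frac{2x}{o+x+z}=\frac{2(o+z)}{(o+x+z)(o+x+z+1)}\in[0,1].$$
Reference [1] recovers the distribution of $|S|$ by shifting the denominator of $F_1$ across many instances and solving a linear system. We use the same idea, but will realize the whole linear combination within one instance. Define
$$h_s(x)=\Gamma(x,1+2s)-\Gamma(x,1+s).$$

**Proposition 3.2.** *Let $I=\{x_0,\dots,x_0+B-1\}$ be an interval of nonnegative integers. Every function $I\to\mathbb Q$ is a rational linear combination of $h_1,\dots,h_{2B+2}$.*

*Proof:* Otherwise there is a nonzero vector $(\lambda_x)_{x\in I}$ orthogonal to all these functions. Let $\Phi(z)=\sum_x\lambda_x\Gamma(x,z)$. Over the common denominator $\prod_{j=0}^{B}(o+x_0+j+z)$, the numerator of $\Phi$ has degree at most $B$.

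The rational function $\Phi(1+2s)-\Phi(1+s)$ thus has a numerator of degree at most $2B+1$. It has $2B+2$ zeros, so it vanishes identically. Hence $\Phi(1+2^j)$ is the same for all $j\ge0$, and $\Phi$ is constant.

Now take the largest $x$ with $\lambda_x\ne0$. The function $\Gamma(x,\cdot)$ has a pole at $z=-o-x-1$, and no term with a smaller $x$ has a pole there. So $\Phi$ has a pole, a contradiction. ∎

### C. Choosing the Best Question

**Proposition 3.3.** *For every fixed rational $t\in(0,1)$, deciding whether a given pair is a best question is PP-complete under polynomial-time many-one reductions. Hardness holds even when the best question is unique and is promised to be one of two given pairs.*

*Proof:* The difference of two gains, multiplied by $\Lambda$, is a sum over worlds of integers computable in polynomial time. Testing whether it is nonnegative is therefore in PP. We need polynomially many such tests, and PP is closed under polynomial-time truth-table reductions [3]. This proves membership.

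For hardness, we reduce from the PP-complete problem of deciding whether a Boolean circuit has at least $\theta$ satisfying assignments [4].

*The formula.* We may assume that each of the $g$ gates has the form $z=l_1\wedge l_2$, where $l_1,l_2$ are literals of distinct earlier variables, and that the output is a literal. Introduce a new variable $y$. Take unit clauses for $y$ and for the output. For each gate, take the clauses
$$(\neg z\vee l_1),\quad(\neg z\vee l_2),\quad(z\vee\neg l_1\vee\neg l_2),\quad(z\vee y).$$
When $y$ is true and the gate is evaluated correctly, the numbers of true literals in these four clauses have product 2, whatever the inputs are. By Proposition 3.1, the number $\nu$ of cuts of size $c$ in the resulting graph $H_\varphi$ is $2^g$ times the number of satisfying assignments of the circuit. We must decide whether $\nu\ge2^g\theta$.

*The main part.* Let $H_\varphi$ have $q$ terminals and $m$ edges. Create one record for each nonterminal and one for each edge, $m'$ records in all. Replace each terminal by a path of $M=2m'$ records joined by pairs of probability 1, and let one of these records stand for the terminal. Join the record of each edge to one of its ends with probability 1, and to the other with probability $1-\eta$. The number $\eta$ is chosen below.

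Call a world *separated* if it connects no two terminal paths. Let $Y$ be the number of pairs of $S$ within the main part. In a separated world,
$$Y\le q\tbinom M2+m'(M+m')=q\tbinom M2+3m'^2=:Y^*.$$
In any other world, $Y\ge q\binom M2+M^2>Y^*$. Let $B$ be one more than the number of record pairs in the main part, so that $0\le Y<B$.

*The control part.* Add records $a_1,b_1,a_2,b_2$, and give the pairs $e_1=a_1b_1$ and $e_2=a_2b_2$ probability $\tau=t/2$. For $s=1,\dots,2B+2$, add a path $C_s$ of $s$ records joined by pairs of probability 1. The number $n$ of records is now fixed. Set
$$\eta=\frac{t(1-t)}{(m+1)2^m n^4}.$$
Pairs of probability $1-\eta$ are trusted. All pairs added later will be untrusted, so $o=|O_0|$ is also fixed.

Put $x_0=\sum_s\binom s2$, $X=|O_0\cap S|=x_0+Y$, and $Z=|S\setminus O_0|$. The variable $X$ depends only on the main part, and $Z$ depends only on the control part.

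The probability of separation is the sum of $\eta^{|K|}(1-\eta)^{m-|K|}$ over all cuts $K$. Hence
$$\big|\eta^{-c}\Pr[Y\le Y^*]-\nu\big|\le \nu m\eta+2^m\eta\le\tfrac14 .$$
On $I=\{x_0,\dots,x_0+B-1\}$, define
$$\psi(x)=\eta^{-c}\,\mathbf 1[x\le x_0+Y^*]-2^g\theta+\tfrac12 .$$
Then $E[\psi(X)]\ge1/4$ if $\nu\ge2^g\theta$, and $E[\psi(X)]\le-1/4$ otherwise.

By Proposition 3.2, Gaussian elimination finds in polynomial time rationals $\alpha_s$ with $\psi=\sum_s\alpha_sh_s$ on $I$. Put $A=1+\sum_s|\alpha_s|$ and $\xi=\eta/A^2$. For each $s$, add a *rare* pair of probability $\xi|\alpha_s|\le\eta$. It joins a record of $C_s$ to $a_1$ if $\alpha_s\ge0$, and to $a_2$ otherwise. This completes the instance.

*Comparing gains.* The records $a_i$ and $b_i$ are singletons in $O_0$. The gain of $e_i$ is therefore
$$E\big[\mathbf 1[e_i\in W]\,\Gamma(X,Z)\big]\ge 2\tau/n^4>\eta .$$
Every other question changes the output with probability at most $\eta$. Thus only $e_1$ and $e_2$ can be best.

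Let $Z_i$ be the value of $Z$ when $e_i$ is made present and $e_{3-i}$ absent. Worlds containing both pairs or neither contribute equally to the two gains, so
$$\mathrm{gain}(e_1)-\mathrm{gain}(e_2)=\tau(1-\tau)\,E\big[\Gamma(X,Z_1)-\Gamma(X,Z_2)\big].$$
If no rare pair is present, then $Z_1=Z_2=1$. If only rare pair $s$ is present and it ends at $a_1$, then $Z_1=1+2s$ and $Z_2=1+s$, so the difference inside the expectation is $h_s(X)$. If it ends at $a_2$, the difference is $-h_s(X)$.

The probability that only rare pair $s$ is present differs from $\xi|\alpha_s|$ by at most $\xi^2|\alpha_s|A$. Two or more are present with probability at most $\xi^2A^2$. The last expectation therefore differs from $\xi E[\psi(X)]$ by at most $2\xi^2A^2=2\eta\xi\le\xi/8$.

It follows that $e_1$ is the unique best question if $\nu\ge2^g\theta$, and that $e_2$ is the unique best question otherwise. ∎

Binary search on $\theta$ now shows that finding a best question is #P-hard under Turing reductions. Four evaluations of expected accuracy suffice to compare $e_1$ with $e_2$, so we also recover the hardness result of [1].

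The reduction uses exponentially small probabilities, and the two gains are exponentially close. It does not prevent us from finding a nearly best question by sampling. The next section shows that this remedy fails when a whole budget must be planned.

## IV. ASKING MULTIPLE QUESTIONS

The budget $k$ is now part of the input. The following is our main result.

**Proposition 4.1.** *Fix rationals $t,\varepsilon\in(0,1)$ and $\rho$ with $\max\{t,1/2\}\le\rho<1$. It is PSPACE-hard to distinguish*
$$\mathrm{OPT}_k\ge1-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}_k\le n^{-1+\varepsilon}.$$
*This holds even if all probabilities lie in $\{0,\rho,1\}$ and the probability graph has maximum degree three. Deciding whether $\mathrm{OPT}_k$ is at least a given rational is PSPACE-complete.*

The proof has three steps. We first show that a game with tests in arbitrary order is hard. We then use Proposition 3.1 to turn winning this game into cutting a graph without wasting any NO answer. Finally, we connect many copies of the graph so that a small fraction of uncut copies destroys the precision of the output.

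### A. A Testing Game

The game is given by a finite set $U$ and a family $\mathcal A$ of subsets of $U$. Each element is *live* independently with probability $\kappa=1-\rho\le1/2$. A player tests elements adaptively, learning whether each is live, and may stop at any time. The player wins if the set $T$ of *all* live elements found belongs to $\mathcal A$.

We specify $\mathcal A$ by a CNF formula $\varphi$ whose variables include $U$. A set belongs to $\mathcal A$ if it is the set of true variables in $U$ under some satisfying assignment.

The rules impose no order on the tests, but $\mathcal A$ can enforce one. For example, suppose that the winning sets are the paths through a layered graph. A player who finds the first and third arcs before the second has just one candidate left for the second. That candidate is live with probability at most $1/2$.

We use Shen's version [5] of Shamir's interactive proof [6] for the PSPACE-complete problem of evaluating a quantified Boolean formula $\Psi$. The protocol works over any finite field $\mathbb F$ and has $m$ rounds. In each round, the prover sends the $d+1$ coefficients of a univariate polynomial and then receives a challenge in $\mathbb F$. The numbers $m,d\ge1$ are polynomially bounded in $|\Psi|$ and do not depend on $\mathbb F$. A deterministic polynomial-time test accepts or rejects the transcript. We need two properties.

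1. If $\Psi$ is true, some prover is accepted for every sequence of challenges.
2. If $\Psi$ is false, each partial transcript ending in a prover message determines at most $d$ *bad* challenges, and every accepted transcript contains a bad challenge.

The second property is the usual soundness argument. When the polynomial sent differs from the correct one, the bad challenges are the roots of their difference. Any other challenge leaves the prover with a false claim, and a false claim at the end is rejected.

**Proposition 4.2.** *Given $\Psi$, we can construct $(U,\varphi)$ in polynomial time with the following properties. If $\Psi$ is true, some player wins with probability $1-e^{-\Omega(|\Psi|)}$. If $\Psi$ is false, every player wins with probability at most $3/4$.*

*Proof:* Let $N$ be the least power of two that is at least $\max\{2,|\Psi|\}$, and let $\ell=\lceil\log_2(4md)\rceil$. Use the field of size $N^\ell$, with its elements written as bit strings. A representation of this field can be constructed in deterministic polynomial time [7].

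Build a directed graph with one start node followed by a sequence of node sets, each a copy of $\{0,1\}^{\log_2N}$. Layer $j$ consists of all arcs from the $(j-1)$st node set to the $j$th, where the start node forms set 0. Let $U$ be the set of arcs.

Each round of the protocol receives $(d+1)\ell\log_2N$ *message layers*, followed by $\ell$ *challenge layers*. A path through all the layers encodes a transcript. In a message layer we read the last bit of the node entered, and in a challenge layer we read the whole node. Let $\mathcal A$ consist of the arc sets of the paths that encode accepted transcripts. Membership is decidable in polynomial time, so the Cook–Levin construction gives $\varphi$.

Suppose that $\Psi$ is true. The player grows a path from the start node, following the prover in property 1. In a message layer, it tests the $N/2$ outgoing arcs with the required bit until one is live. In a challenge layer, it tests all outgoing arcs until one is live. Each of the polynomially many layers fails with probability at most $\rho^{N/2}$. If none fails, the player wins.

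Now suppose that $\Psi$ is false. Call a position *trapped* if, for some $j$, the set $T$ has no arc in layer $j$, has an arc in layer $j+1$, and either has an arc in layer $j-1$ or $j=1$. At most one arc of layer $j$ can then occur in a winning extension of $T$, and this arc is not known to be live. Conditioning on the first trapped position, we see that the player is trapped and still wins with probability at most $\kappa\le1/2$.

A winning play that is never trapped finds its arcs in layer order. Indeed, otherwise take the least $j$ for which the arc in layer $j+1$ is found before the arc in layer $j$. Just before the latter is found, the position is trapped.

For each round $i$, consider the first moment, if any, at which $T$ is exactly a path from the start node through the message layers of round $i$. The bad challenges of that round are now determined. Each corresponds to $\ell$ specific arcs, none of which is known to be live. The conditional probability that some bad challenge has all its arcs live is at most $d\kappa^\ell$.

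By property 2, a play that wins in layer order requires this event in some round. Such a win has probability at most $md2^{-\ell}\le1/4$. The total is at most $3/4$. ∎

### B. Constructing the Records

Take $(U,\varphi)$ and $N$ from Proposition 4.2, and let $H=H_\varphi$. Suppose that $H$ has $q$ terminals and $h$ edges, and let $c$ be as in Proposition 3.1. Call the marked edges of the variables in $U$ *short*, and all other edges *long*.

Put $r=\lceil7/\varepsilon\rceil$, and let $p$ be the least prime with
$$p\ge32rq^2(c+1)+(N+1)h .$$
Set $L=p^r$ and $M=p^5$. For each point of $\mathbb F_p^r$, create a *hub*, which is a path of $M$ records joined by pairs of probability 1.

For each $u\in\mathbb F_p^r$, $a\in\mathbb F_p$, and $\lambda\in\mathbb F_p\setminus\{0\}$, create a copy of $H$ whose $j$th terminal is the hub
$$u+j\lambda\,v(a),\qquad v(a)=(1,a,\dots,a^{r-1}),\qquad j=1,\dots,q .$$
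These $q$ hubs are distinct. There are $G=Lp(p-1)$ copies, and each hub belongs to $qp(p-1)\le p^3$ of them. Within a copy, we make the following replacements.

- A nonterminal of degree $\delta$ becomes a path of $\delta$ new records joined by pairs of probability 1.
- A short edge becomes one pair of probability $\rho$.
- A long edge becomes a path of $N$ pairs of probability $\rho$, with new interior records.

All other pairs have probability 0. We attach the edges at each nonterminal or hub to distinct records. This is possible because a hub receives at most $p^4$ edges. The maximum degree is thus three.

Each copy has at most $(N+1)h\le p$ records of its own, so
$$LM\le n\le LM+Lp^3 .$$
Finally, we set the budget to
$$k=\big\lceil (c+\tfrac1{32})G/\kappa\big\rceil .$$
Since $r$ is a constant, the construction takes polynomial time.

The placement of the copies uses the familiar small-bias property of polynomial evaluation (compare [8]). The next proposition is the corresponding expander mixing estimate [9], which we prove for completeness.

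**Proposition 4.3.** *Partition the hubs into classes containing fractions $\sigma_1,\sigma_2,\dots$ of all hubs. The fraction of copies having two terminals in the same class is at most $q^2(\sum_i\sigma_i^2+r/p)$.*

*Proof:* Any two given terminals of a uniformly random copy are distributed as $(u,u+\lambda v(a))$, with $u,a,\lambda$ independent and uniform in their ranges. Let $f$ be the indicator of a class of density $\sigma$, and let $\omega=e^{2\pi i/p}$. Fourier expansion gives
$$E[f(u)f(u+\lambda v(a))]=\sum_{\zeta\in\mathbb F_p^r}|\hat f(\zeta)|^2\,E\big[\omega^{\lambda\langle\zeta,v(a)\rangle}\big].$$
For fixed $a$, the average over $\lambda$ is 1 if $\langle\zeta,v(a)\rangle=0$, and is $-1/(p-1)$ otherwise. For $\zeta\ne0$, this inner product is a nonzero polynomial in $a$ with fewer than $r$ roots. Since $\hat f(0)=\sigma$ and $\sum_\zeta|\hat f(\zeta)|^2=\sigma$, the displayed sum is at most $\sigma^2+\sigma r/p$. Summing over the classes and the pairs of terminals gives the claim. ∎

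### C. Bounding the Accuracy

*Proof of Proposition 4.1:* We can compute $\mathrm{OPT}_k$ by a recursion over questions and answers of depth at most $\binom n2$. At each position, we evaluate the option of stopping by enumerating the worlds. All values have polynomial length by Section II-C, so polynomial space suffices. It remains to prove the gap for the instance just constructed.

We may assume that $|\Psi|$ is large. Call a probability *negligible* if it is $e^{-\Omega(N)}$. Since $n$ is polynomial in $N$, a sum of polynomially many such probabilities is $o(1/n)$. We begin with two observations.

*The gold standard has small clusters.* Suppose that a subgraph $E$ of the probability graph connects no two hubs. Each of its components lies within one copy, or within one hub and the copies containing that hub. It therefore has at most $M+p^4$ records, and
$$|\mathrm{cl}(E)|\le\tfrac12LM^2(1+1/p)^2\le LM^2. \tag{1}$$
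Except with negligible probability, every long path has a pair missing from $W$. Each short edge joins a terminal to a nonterminal, and each nonterminal has at most one short edge. In this event $W$ connects no two hubs, so (1) applies to $S$.

*The budget determines the number of NO answers.* We may assume that a strategy asks only new pairs of probability $\rho$. Its successive answers are then independent, each being NO with probability $\kappa$. If it stops early, pad the sequence with independent answers of the same kind.

The expected number of NOs among the first $k$ entries is within 1 of $(c+1/32)G$. Since $k=O(cG)$, Hoeffding's inequality [10] gives
$$cG<\text{number of NOs in the first $k$ entries}<(c+\tfrac1{16})G, \tag{2}$$
except with probability $e^{-\Omega(G/c)}$. This is negligible because $G/c\ge N$.

*Case 1: $\Psi$ is true.* We process the copies one at a time. In each copy, we play the strategy of Proposition 4.2 on the short pairs, treating NO as live. If we win with the set $T$, Proposition 3.1 gives a cut of size $c$ whose short edges are exactly those of $T$. For each long edge of this cut, we ask along its path until we receive one NO. We stop if any step fails.

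Ignoring the budget, this procedure succeeds in every copy except with negligible probability. It then receives exactly $cG$ NO answers. By the lower bound in (2), it also finishes within $k$ questions except with negligible probability. We may therefore truncate it at $k$ questions.

After a successful run, the output connects no two hubs. Thus, except with negligible probability, both $O$ and $S$ satisfy (1). Both contain all $L\binom M2$ pairs within hubs, so
$$F_1(O,S)\ge\frac{1-1/M}{(1+1/p)^2}\ge1-\frac3p .$$
Hence $\mathrm{OPT}_k\ge1-\varepsilon$ for large $|\Psi|$.

*Case 2: $\Psi$ is false.* Fix any strategy with budget $k$. Say that a copy is *won* if its final set of short pairs answered NO belongs to $\mathcal A$. The strategy may interleave its work on different copies, so these events need not be independent.

Let $V_i$ be the optimal winning probability of the testing game from the current position in copy $i$. A question changes at most one $V_i$, and by optimality it does not increase that value in conditional expectation. Hence $\prod_i(1+V_i)$ is a supermartingale. It starts at no more than $(7/4)^G$, and a won copy ends with $V_i=1$. By Markov's inequality,
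$$\Pr[\text{at least }7G/8\text{ copies are won}]\le\left(\frac{7/4}{2^{7/8}}\right)^G\le0.96^G .$$
From now on, assume that fewer than $7G/8$ copies are won, that (2) holds, and that $S$ satisfies (1). This excludes only a negligible probability.

Call a copy *separated* if its $q$ hubs lie in different clusters of $O$. In a separated copy, the edges of $H$ that received a NO form a cut. The copy thus received at least $c$ NOs. If it received exactly $c$, then it is won, by Proposition 3.1.

Let $\beta$ be the fraction of copies that are not separated. Counting NO answers gives
$$(c+1)(1-\beta)G-\tfrac78G<(c+\tfrac1{16})G,$$
and hence
$$\beta>\frac1{16(c+1)}. \tag{3}$$

Each hub lies within one cluster of $O$, so $O$ partitions the hubs. By Proposition 4.3 and the choice of $p$, the densities of the classes satisfy
$$\sum_i\sigma_i^2\ge\frac1{16q^2(c+1)}-\frac rp\ge\frac1p .$$
Consequently,
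$$|O|\ge\sum_i\binom{\sigma_iLM}{2}\ge\frac{(LM)^2}{2p}-\frac{LM}2\ge\frac{(LM)^2}{4p}.$$
Together with (1), this gives $F_1(O,S)\le2|S|/|O|\le8p^{1-r}$.

Since $n\le2p^{r+5}$ and $\varepsilon(r+5)\ge7$, we have $n^{1-\varepsilon}\le2p^{r-2}$. Including the negligible exceptions, we obtain
$$\mathrm{OPT}_k\le\frac{16}p\,n^{-1+\varepsilon}+o(1/n)\le n^{-1+\varepsilon}$$
for large $|\Psi|$. ∎

### D. Allowing Extra Questions

Proposition 4.1 uses the same budget in both cases. The same gap remains NP-hard if the second case is allowed a small constant fraction of extra questions.

**Proposition 4.4.** *There is an absolute constant $\gamma>0$ such that, with the parameters and restrictions of Proposition 4.1, it is NP-hard to distinguish $\mathrm{OPT}_k\ge1-\varepsilon$ from $\mathrm{OPT}_{\lfloor(1+\gamma)k\rfloor}\le n^{-1+\varepsilon}$.*

*Proof:* The minimum cut problem with three terminals and unit weights is MAX SNP-hard [2]. By the PCP theorem [11], there is $\gamma\in(0,1/2]$ for which it is NP-hard to distinguish graphs having a cut of size at most $c$ from graphs whose cuts all have size at least $(1+2\gamma)c$. By duplicating edges, we may assume that $\gamma c\ge2$.

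Apply Section IV-B to such a graph, making every edge long and taking $N$ to be the input size. If there is a cut of size at most $c$, Case 1 applies with the game omitted.

Otherwise, consider a strategy with the larger budget. By Hoeffding's inequality, except with negligible probability its number of NO answers is at most
$$(1+\gamma)(c+\tfrac1{16})G\le\big((1+2\gamma)c-1\big)G .$$
Each separated copy requires at least $(1+2\gamma)c$ of them. Thus $\beta\ge1/(2c)$, so (3) holds and the rest of Case 2 applies. ∎

## V. CROWD ER ALGORITHMS

### A. Limits of Efficient Algorithms

A selection algorithm need not compute $\mathrm{OPT}_k$. For example, the GCER algorithm of [1] only estimates gains by sampling and asks a question with the largest estimate. The gap in Proposition 4.1 nevertheless limits every efficient algorithm.

**Proposition 5.1.** *Fix rationals $t,\varepsilon\in(0,1)$. Unless BPP = PSPACE, no randomized polynomial-time algorithm asking at most $k$ questions attains expected accuracy at least $n^{-1+\varepsilon}$ on all sufficiently large instances with $\mathrm{OPT}_k\ge1-\varepsilon$.*

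*Proof:* Suppose that such an algorithm exists, and apply Proposition 4.1 with $\varepsilon/2$. The algorithm's expected accuracy is at least $n^{-1+\varepsilon}$ in the first case and at most $n^{-1+\varepsilon/2}$ in the second. These bounds differ by more than $1/n$ for large $n$.

We can sample a world, run the algorithm while answering its questions from that world, and compute the resulting accuracy. By Hoeffding's inequality, $O(n^2)$ independent runs distinguish the two cases with probability at least $2/3$. ∎

### B. Top Algorithm

The *Top* algorithm asks about the $k$ untrusted pairs with the highest probabilities, or about all untrusted pairs if there are fewer than $k$. Ordering questions by probability was proposed by Wang et al. [12] for a different objective. Top uses no adaptivity, yet it matches the exponent of our lower bound.

**Proposition 5.2.** *When similarities equal match probabilities, the expected accuracy of Top is at least $\frac{t}{8n}\mathrm{OPT}_k$.*

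*Proof:* Let $Q$ be the set of pairs that Top asks, and let $O$ be its output. Define
$$\mu=\sum_{e\in D\cup Q}P(e),\qquad \Delta=|O|+|S|,\qquad g=\frac1{\max\{\Delta,1\}}.$$
Both $\Delta$ and $g$ are functions of $W$. Let $g^e$ denote the value of $g$ at $W\cup\{e\}$. We first show that
$$g/5\le g^e\le g. \tag{4}$$

Suppose that a closure has $y$ pairs, and that a new edge merges components of sizes $a$ and $b$. Since $a^2\le4\binom a2+1$, the increase is $ab\le(a^2+b^2)/2\le2y+1$. Adding $e$ to $W$ adds at most one generating edge to each of $O$ and $S$, and removes none. The new value of $\Delta$ therefore lies between $\Delta$ and $3\Delta+2$, which proves (4).

If $\Delta=0$, then $D$ and $W$ are empty, and every strategy has accuracy 1. Let $\pi$ be the probability of this event. Every pair in $(D\cup Q)\cap W$ belongs to $O\cap S$. By independence and (4),
$$E[F_1(O,S)]\ge\pi+2\sum_{e\in D\cup Q}P(e)E[g^e]\ge\pi+\tfrac25\,\mu E[g]. \tag{5}$$

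Now consider any deterministic strategy with budget $k$. Let $O'$ be its output, and let $J$ be its number of YES answers on untrusted pairs. Whether the strategy asks about $e$ is determined by the other pairs of the world. Hence
$$E[Jg]=\sum_{e\notin D}P(e)\,E\big[\mathbf 1[e\text{ is asked}]\,g^e\big]\le E[g]\sum_{e\in Q}P(e).$$
The inequality uses $g^e\le g$ and the choice of $Q$.

A component with $s$ records has at least $s-1$ generating edges and at most $\frac n2(s-1)$ pairs. Thus $|O'|\le\frac n2(|D|+J)$. Since $t|D|\le\sum_{e\in D}P(e)$, we get
$$E[|O'|g]\le\frac n{2t}\,\mu E[g]. \tag{6}$$
This bound also holds for $O$ itself.

When $\Delta>0$, we claim that $F_1(O',S)\le(4|O'|+2|O|)g$. If $|O|\le|S|$, then $F_1(O',S)\le2|O'|/|S|\le4|O'|g$. Otherwise, $F_1(O',S)\le1\le2|O|g$. By (6),
$$E[F_1(O',S)]\le\pi+\frac{3n}t\,\mu E[g].$$
Comparing with (5) gives a ratio of at most $15n/(2t)\le8n/t$. ∎

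## VI. RELATED WORK

Reference [1] is the closest earlier work. It introduces our model and the best question problem, and its interpolation argument is the starting point of Section III-B. We know of no earlier proof that the best question is hard to find in this model, and of no earlier inapproximability result for its expected $F_1$ objective.

Other work on crowd ER uses different objectives. Reference [12] exploits transitivity to reduce the number of questions needed to resolve all records, and reference [13] shows that minimizing the expected number is NP-hard. Reference [14] studies progressive recall. In these models the answers are consistent with a partition. Reference [15] allows crowd errors and selects questions using a reliability measure that is #P-hard to evaluate. In comparison, our results concern the final $F_1$ accuracy under a budget.

Several papers study testing the edges of a random graph. Reference [16] considers testing whether two vertices are connected. References [17] and [18] prove #P-hardness results for this task and for identifying a minimum spanning tree, respectively. The connection between reliability and counting minimum cuts, which we use in Proposition 3.3, goes back to Provan and Ball [19]. Exact hardness of this kind can coexist with efficient approximation, as the recent randomized approximation scheme for two-terminal reliability shows [20].

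PSPACE-hardness of decisions under uncertainty originates with games against nature [21]. Reference [22] uses interactive and probabilistically checkable proofs to show that stochastic optimization problems are hard to approximate. Hardness beyond NP is also known for adaptive stochastic packing [23] and for choosing observations in graphical models [24]. Proposition 4.2 follows this line of work, and its use of bad challenges is the viewpoint called round-by-round soundness in [25]. Our setting additionally requires enforcing the order of play through independent, unit-cost questions that may be asked at any time.

## VII. CONCLUSION

We have determined the complexity of question selection for ER by transitive closure with a fixed threshold in $(0,1)$. Recognizing the best single question is PP-complete, and planning a budget of adaptive questions is PSPACE-complete. When similarities equal probabilities, an approximation factor of $O(n)$ is achievable, while $n^{1-\varepsilon}$ is not achievable unless BPP = PSPACE.

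These are worst-case results. The instances of Section IV have large entities, and their difficulty comes from the rule that a trusted pair stays in the output until a human rejects it. Our results do not cover ER algorithms that may discard such pairs on their own. They also leave open how much accuracy an efficient algorithm can recover with a much larger budget, such as twice that of the optimal strategy.
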